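# Tight Memory Bounds for Approximate Entropy-Guided Control Improvisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropic Reactive Control Improvisation (ERCI) asks for a controller that is both successful and unpredictable against every environment in a stochastic game. Its synthesis algorithm stores finitely many trade-offs at each state and budgets for one approximation error per time step, which leaves open whether long tasks really need larger controllers. We show that they do. Over finite acyclic games of horizon $\tau\ge6$, the worst-case relative loss of the best controller with $K$ memory states is $\Theta(\min\{1,\tau/K^2\})$, even if the memory is hidden and updated at random. Thus $\Theta(\sqrt{\tau/\kappa})$ states are sufficient, and in the worst case necessary, for any small enough relative accuracy $\kappa$. A constant loss already occurs in games of size polynomial in $K$ in which both objectives can be maximized at once. The same bounds hold for two reachability objectives.

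## I. Introduction

A robot that patrols a building, or tests another robot, should do its job without being predictable. *Control improvisation* [2, 3] makes this part of the specification, by adding a randomness constraint to the usual hard and soft constraints. Vazquez-Chanlatte, Junges, Fremont and Seshia [1] extended the framework to stochastic games and measured randomness by causal entropy. They call the result *Entropic Reactive Control Improvisation* (ERCI).

In a Markov decision process (MDP), one parameter, the *rationality*, fixes the trade-off between performance and entropy, and the resulting controller needs no memory. In a game, the controller must revise this trade-off as the environment moves. The algorithm of [1] therefore stores an approximate Pareto front at every state and replans by mixing the stored policies. Its analysis multiplies the error of one front by the horizon $\tau$. Its running time depends on the number of rationality values used, which was far below the a priori bound in the reported experiments.

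One might hope that the factor $\tau$ is an artifact of the analysis. Any single front can be approximated to relative accuracy $O(1/K^2)$ by $K$ points, and performance stays between zero and one however long the game lasts. Perhaps a better choice of points would give controllers whose size depends only on the accuracy.

We show that no such choice exists. Technically, we build a game in which the environment repeatedly hides the current position in a menu of alternatives. A controller with enough memory selects its old position and loses nothing. A smaller controller loses a little. The difficulty is to prove that these losses add up, because the controller can try to use the position itself as extra memory. We rule this out with energy estimates for a discrete heat equation.

**Contributions.** The main result is a lower bound of $\Omega(\min\{1,\tau/K^2\})$ on the worst-case relative loss. It applies to every policy that mixes at most $K$ action distributions at each state, however it chooses the mixture. This covers controllers with $K$ memory states and replanning among $K$ rationality values. A standard construction gives a matching upper bound. To our knowledge, it was not known that memory must grow with the horizon at fixed accuracy under random updates, either for ERCI or for games with two reachability objectives. We do not optimize constants, and our games use both probabilistic and adversarial moves.

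**Overview.** Sec. II gives an informal example and Sec. III states the problem and its answer. Sec. IV presents the upper bound and Sec. V the lower bound. Sec. VI discusses related work. All proofs are in Sec. VIII.

## II. Motivating Example

Consider a test drone that holds a flight plan. Each plan has a probability of success and a number of free random choices. A traffic authority may call a *review*, in which it displays a menu of plans that includes the current one. The drone must then select a plan from the menu. The display does not show which plan is current.

A drone that remembers its plan can always select it again, so reviews cannot hurt it. Now suppose that the drone has only $K$ memory states.

**One review.** Let the plans lie along a strictly convex trade-off curve, and let the initial plan be random. The drone can return exactly to only $K$ of them. Mixing two plans gives a point on a chord, inside the curve. This suggests a loss of order $1/K^2$.

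**Many reviews.** Repetition alone does not increase this loss. After the first review the drone holds one of its $K$ preferred plans, and it can keep that plan forever.

**Reviews in changing weather.** Now let chance perturb the plan after every review, without changing its expected value. The drone drifts away from its preferred plans and must round again. Since a success probability is bounded, $\tau$ such perturbations can only have size about $1/\sqrt\tau$ each. This matches the spacing $1/K$ of the preferred plans when $\tau\approx K^2$.

The drone still has a possible escape. It could steer towards plans that are easy to recognize in any menu. Most of our proof is devoted to showing that this does not help enough.

## III. Problem Statement

### A. Stochastic Games

We use the preprocessed games of [1], in which the hard constraint has already been enforced. A *stochastic game* (SG) has a finite acyclic state graph, an initial state, and two terminal states $s_\top$ and $s_\bot$. Every other state $s$ belongs to the controller $\mathsf{ego}$ or the environment $\mathsf{env}$. Its owner chooses an action $\alpha$ from a finite set, and the next state is drawn from $P(s,\alpha)$. The *horizon* is the length of the longest path.

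### B. Policies and Guarantees

A *policy* maps each path $\xi$ ending in a state of its player to a distribution over actions. A pair of policies has *performance* $p$, the probability of reaching $s_\top$, and *causal entropy*
$$h=\mathbb E\Big[\sum_{\xi}H\big(\sigma_{\mathsf{ego}}(\cdot\mid\xi)\big)\Big].$$
Here $H$ is Shannon entropy, and $\xi$ ranges over the prefixes of the play that end in an $\mathsf{ego}$-state.

The *guarantee* of an $\mathsf{ego}$-policy is $\langle\min p,\min h\rangle$, with each minimum taken separately over $\mathsf{env}$-policies. The policy *guarantees* every nonnegative point that is coordinatewise at most this one. A point is *achievable* if some policy guarantees it. We write $p^*$ and $h^*$ for the largest achievable performance and entropy.

The entropy in [1] does not condition on the actions of $\mathsf{env}$. It is at least the quantity above, with equality for deterministic $\mathsf{env}$-policies. These attain the minimum, so both definitions give the same guarantees.

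### C. Improvisers with Bounded Memory

A *controller with $K$ memory states* draws its initial memory from a fixed distribution. It draws each action from a distribution that depends on the game state and the memory. After every transition, including those of $\mathsf{env}$, it draws its new memory from a distribution that depends on the old memory and the transition.

The memory is hidden. The controller induces a policy, namely the conditional distribution of its next action given the path. Performance and entropy refer to this policy.

Our lower bound covers a larger class. A policy has *$K$ modes* if each $\mathsf{ego}$-state $s$ has $K$ action distributions whose convex hull contains $\sigma_{\mathsf{ego}}(\cdot\mid\xi)$ for every path $\xi$ ending in $s$. The mixing weights may depend on the whole path. A controller with $K$ memory states induces a policy with $K$ modes, where on paths that it cannot produce we use any mode.

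> **The Bounded-Memory ERCI Problem.** Determine $\mathrm{loss}(\tau,K)$, the infimum of all $\kappa\in[0,1]$ with the following property. In every SG of horizon at most $\tau$, for every achievable point $x$, some controller with $K$ memory states guarantees $(1-\kappa)x$.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $K\ge1$ and $\tau\ge6$,*
$$c\,\min\Big\{1,\frac{\tau}{K^2}\Big\}\;\le\;\mathrm{loss}(\tau,K)\;\le\;\min\Big\{1,\frac{25(\tau+1)}{K^2}\Big\}.$$
*Hence, for $0<\kappa<c$, the least $K$ with $\mathrm{loss}(\tau,K)\le\kappa$ is $\Theta(\sqrt{\tau/\kappa})$.*

## IV. Bounded Memory as Pareto Approximation

The upper bound combines two known ideas. A convex curve is within $O(1/K^2)$ of a polygon with $K$ vertices [10]. The vertices of such polygons can serve as randomly updated memory states [5].

**Lemma 1.** *Let $S\subseteq[0,\infty)^2$ be nonempty, compact and convex, and let $K\ge6$. There are $z_1,\dots,z_K\in S$ such that, for every $x\in S$, some convex combination of them is at least $(1-25/K^2)x$.*

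Applying the lemma at every state gives the upper bound of Theorem 1.

**Proposition 1.** *Let $K\ge6$. If $x$ is achievable in an SG of horizon at most $\tau$, then a controller with $K$ memory states guarantees $(1-25/K^2)^{\tau+1}x$.*

## V. The Lower Bound for SGs

The lower bound of Theorem 1 follows from a stronger statement.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $K\ge1$ and $\tau\ge6$, some SG of horizon at most $\tau$ has the following properties.*

1. *We have $p^*=1/2$ and $h^*>0$, and a controller with $500K+1$ memory states guarantees $\langle p^*,h^*\rangle$.*
2. *If a policy with $K$ modes guarantees $\langle p,h\rangle$, then*
$$\frac12\Big(\frac p{p^*}+\frac h{h^*}\Big)\le1-c\,\min\Big\{1,\frac\tau{K^2}\Big\}.$$
3. *The game has rational probabilities, $O(K^7)$ states and $K^{O(1+K^2/\tau)}$ actions. In particular, its size is polynomial in $K$ when $\tau\ge K^2$.*

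### A. The Menu Game

We first study a game with two terminal payoffs. Fix $N=250K$ and a number of rounds $r$ with $1\le r\le N^2$. A *position* is a point $y=(m,v)\in\mathbb Z^2$, and it represents the affine function $\ell_y(j)=m+jv$. Define two boxes of positions,
$$Q=\{|m|\le N^2,\ |v|\le N\},\qquad Q'=\{|m|\le3N^2,\ |v|\le3N\}.$$
For integers $|a|\le6N^2$ and $|b|\le4N$, define the *menu*
$$T_{a,b}=\{(a+bw-w^2,\ w): w\in\mathbb Z,\ |w|\le N\}.$$

> **The Menu Game.** The initial position is uniform on $Q'$. Round $t=0,\dots,r-1$ starts in a state $(t,y)$.
>
> 1. $\mathsf{env}$ either passes or names a menu $T$ containing $y$.
> 2. If a menu was named, the state becomes $(t,T)$, and $\mathsf{ego}$ chooses a new position in $T$.
> 3. Independent noise $\zeta$, uniform on $\{-N,\dots,N\}\times\{-1,0,1\}$, is added to the position.
>
> The final position $y$ pays $X_1=\ell_y(2N)$ and $X_2=\ell_y(-2N)$.

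As before, the guarantee of a policy is the pair of its worst-case expected payoffs. The *return policy* always chooses the position at which the round began. It only needs to remember $v$, which takes $2N+1$ states. Its final position is symmetric about the origin whatever $\mathsf{env}$ does, so its guarantee is $\langle0,0\rangle$.

**Proposition 2.** *There is an absolute constant $c_0>0$ such that the guarantee $\langle x_1,x_2\rangle$ of every policy with $K$ modes in the menu game satisfies $x_1+x_2\le-c_0r$.*

Payoffs typically have size $N^2$, so this is a relative loss of order $r/N^2$. Theorem 2 follows by converting $X_1$ into performance and $X_2$ into entropy.

### B. Tracking the Deficit

Fix a policy with $K$ modes. We follow many weightings of the two payoffs at once. For $j\in J=\{-2N,\dots,2N\}$ and $x\in\mathbb R^2$, let
$$x[j]=\Big(\frac12+\frac j{4N}\Big)x_1+\Big(\frac12-\frac j{4N}\Big)x_2 .$$
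At a final position $y$, the weighted payoff is $\ell_y(j)$. We will construct a *deficit* $d_t(y,j)$, a lower bound on how far the weighted guarantee from $(t,y)$ falls below $\ell_y(j)$.

**Notation.** For $f:\mathbb Z^2\times J\to\mathbb R$, put
$$(Af)(y,j)=\mathbb E\,f(y+\zeta,j),\qquad \nabla f(y,j)=f(y,j+1)-f(y,j).$$
Let $\operatorname{cav}f$ be the least concave majorant of $f$ in $j$, taken separately for each $y$.

The *tilt* of $T_{a,b}$ at its point $y=(m,v)$ is $k=b-2v$, so $|k|\le6N$. The neighbors of $y$ on this parabola are
$$y_k^\pm=y+(\pm k-1,\ \pm1).$$
Both offsets lie in $U=\{u\in\mathbb Z^2:|u_1|\le7N,\ |u_2|\le1\}$.

**The recursion.** Let $0<\gamma\le1/8$ be an absolute constant, fixed in Lemma 5. Set $d_r=0$ and, for $t=r-1,\dots,0$,
$$\bar d_t=A\,d_{t+1},\qquad d_t=\operatorname{cav}\big(\bar d_t+\gamma\,\mathbf 1_{L_t}\big).\tag{1}$$
The set $L_t$ records where we charge a new loss. We define it from $\bar d_t$ as follows.

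A *pair* is an element $(y,j)$ with $y\in Q$ and $|j|\le N$. There are $n=|Q|(2N+1)\ge8N^4$ pairs. A pair is *regular in round $t$* if both conditions below hold.

- **(R1)** There is an affine function $\beta(u)=\beta_0+\beta_1u_1+\beta_2u_2$ with $|\beta_1|\le1/20$ and $|\beta_2|\le N/20$ such that $|\bar d_t(y+u,j)-\beta(u)|\le1/20$ for all $u\in U$.
- **(R2)** $|\nabla\bar d_t(y+u,i)-\nabla\bar d_t(y,i)|\le1/4$ for all $u\in U$ and $i\in\{j-1,j\}$.

For each regular pair, fix such a $\beta$. Let $k$ be an integer nearest to $(\beta_2-j)/(1-\beta_1)$, so that $|k|\le2N$. The *test* $T_t(y,j)$ is the menu through $y$ with tilt $k$. It exists because $b=k+2v$ and $a=m-bv+v^2$ lie in the allowed ranges.

Call $y\in T$ *favored* at $(t,T)$ if some mode at that state gives it probability greater than $1/2$. At most $K$ positions are favored at each such state. Finally, let $L_t$ be the set of regular pairs $(y,j)$ for which $y$ is not favored at $(t,T_t(y,j))$.

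### C. Why the Losses Add Up

We charge only regular pairs. This keeps the deficit well behaved everywhere, even when it has grown far beyond the loss of a single round.

**Lemma 2 (Shape).** *Each function $f\in\{d_t,\bar d_t\}$ satisfies the following, for all $y$ and all $j$ where the expressions are defined.*

- **(S1)** $f(y,\cdot)$ *is concave.*
- **(S2)** $f(y_k^+,j)+f(y_k^-,j)-2f(y,j)\ge-2$ *for* $|k|\le6N$.
- **(S3)** $|\nabla f(y+u,j)-\nabla f(y,j)|\le1/2$ *for* $u\in U$.

*Moreover, the increment $e_t=d_t-\bar d_t$ vanishes for $y\notin Q$ and satisfies $\gamma\mathbf 1_{L_t}\le e_t\le\gamma\varphi$, where $\varphi(j)=\min\{1,\,2-|j|/N\}$.*

Write $W_t(y,j)=\ell_y(j)-\bar d_t(y,j)$. The shape conditions ensure that each test has a single good answer, and that one answer serves few weightings.

**Lemma 3 (Tests).** *If $(y,j)$ is regular in round $t$, then $W_t(y',j)\le W_t(y,j)-1/4$ for every $y'\in T_t(y,j)\setminus\{y\}$. At most $n/4$ pairs are regular in round $t$ but outside $L_t$.*

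**Lemma 4 (Soundness).** *After any path ending in $(t,y)$, the guarantee $x$ of the continuation of the policy satisfies $x[j]\le\ell_y(j)-d_t(y,j)$ for all $j\in J$.*

It remains to show that we do not run out of regular pairs. This is where the noise is needed. Recursion (1) is a discrete heat equation with a bounded source, so its solution is smooth on average.

**Lemma 5 (Regularity).** *If $\gamma$ is a small enough absolute constant, then the number of irregular pairs, summed over all $r$ rounds, is at most $rn/4$.*

Lemmas 3 and 5 show that at least half of all pairs are charged in an average round. With Lemma 4, this gives Proposition 2.

## VI. Discussion and Related Work

### A. Control Improvisation in the Literature

Control improvisation was introduced in [2] and extended to deterministic games in [3], with randomness expressed as a bound on path probabilities. The closest work to ours is [1], which supplies the model, the use of stored Pareto fronts, and the error budget that is linear in $\tau$.

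A policy that mixes $N_\lambda$ rationality-indexed action distributions at each state has $N_\lambda$ modes. Theorem 2 therefore forces $N_\lambda=\Omega(\sqrt{\tau/\kappa})$ in the worst case, for small relative accuracy $\kappa$. This holds even if the values are chosen separately at each state, and it does not depend on the entropy matching rule of [1]. In MDPs, by contrast, one mode suffices at every horizon [1].

### B. Additional Related Work

Chen et al. [4] show that exact strategies in multi-objective SGs with cycles can need infinite memory. Strategies that store polytope vertices and update them at random appear in [5], and Proposition 1 is an instance of that construction. Brenguier and Forejt [6] study decidability for two objectives. The memory lower bounds of Chatterjee and Doyen [7] and of Winkler and Weininger [8] let the number of objectives grow. Our proof gives a bound with only two.

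**Corollary 1.** *Theorem 1 also holds, with a possibly different $c$, for finite acyclic SGs in which the two objectives are the probabilities of reaching two sets of terminal states. There the hard games have size polynomial in $K$ for every $\tau\ge6$.*

Chatterjee and Ibsen-Jensen [9] study the memory needed to keep track of time in finite-horizon games. In our games the time is part of the state, so the lower bound has a different cause. Zhang and Sun [11] prove lower bounds that depend on the number of stages for dual dynamic programming algorithms. Those bounds concern oracle calls, whereas ours concerns the controller.

Two ingredients of our proof are borrowed. Following all weightings at once and taking a concave majorant is familiar from repeated games with incomplete information [12]. Step 2 in the proof of Lemma 5 is the elementary $\ell^2$ case of discrete maximal regularity [13].

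## VII. Conclusion

For ERCI in finite acyclic stochastic games, the worst-case relative loss with $K$ memory states has order $\min\{1,\tau/K^2\}$. Rounding each Pareto front separately and paying for it at every step is therefore optimal up to a constant factor. We leave open whether the horizon is equally costly in deterministic games.

## VIII. Proofs

We use the following recursion for guarantees throughout. At a random step, the guarantee is the average of the guarantees of the continuations. At an $\mathsf{ego}$-state of an ERCI game, the entropy of the action distribution is added to the second coordinate. At an $\mathsf{env}$-state, the guarantee is the coordinatewise minimum over actions. These rules hold because $\mathsf{env}$ can minimize either objective separately after every path.

### A. The Upper Bound

*Proof of Lemma 1.* If one coordinate vanishes on $S$, a single point suffices. Otherwise, rescale the axes so that each coordinate has maximum 1 on $S$. The Pareto front is then a convex arc, possibly a point, of length at most 2.

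Let $q=\lfloor K/2\rfloor\ge3K/7$. On the front, choose a maximizer for each direction of angle $i\pi/(2q)$, $i=0,\dots,q$. Add $q-1$ points that cut the front into pieces of equal length. This gives at most $K$ points $z_i$.

Between consecutive points, the arc has length at most $2/q$ and turns by at most $\pi/(2q)$. It therefore stays within $\pi/q^2$ of its chord. Every nonnegative unit vector $u$ has $\max_{x\in S}u\cdot x\ge1/\sqrt2$, so
$$\max_i u\cdot z_i\ \ge\ \Big(1-\frac{\sqrt2\,\pi}{q^2}\Big)\max_{x\in S}u\cdot x\ \ge\ \Big(1-\frac{25}{K^2}\Big)\max_{x\in S}u\cdot x .$$
The claim follows by convex separation. ∎

*Proof of Proposition 1.* Let $\eta=25/K^2$, and let $S_s$ be the set of points achievable from state $s$. It is convex, because mixing two policies by an initial coin flip guarantees the corresponding mixture of points [1, Prop. 1]. It is compact, because the policies form a compact set and the guarantee is continuous.

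Apply Lemma 1 to $S_s$ to obtain points $z_\mu(s)$, $\mu=1,\dots,K$. Fix a policy $\sigma_{s,\mu}$ that guarantees $z_\mu(s)$ from $s$.

At an $\mathsf{ego}$-state $s$ with memory $\mu$, the controller uses the first action distribution of $\sigma_{s,\mu}$. After any transition from $s$ to $s'$, let $x'\in S_{s'}$ be the guarantee of the continuation of $\sigma_{s,\mu}$. The controller draws $\mu'$ so that $\mathbb E\,z_{\mu'}(s')\ge(1-\eta)x'$. It draws the initial memory in the same way from $x$.

Suppose first that the memory is visible to $\mathsf{env}$ and that entropy is conditioned on it. By induction on $i$, using the recursion for guarantees, the controller guarantees $(1-\eta)^iz_\mu(s)$ from $(s,\mu)$ when at most $i$ steps remain. Hiding the memory restricts $\mathsf{env}$ and, by concavity of $H$, cannot decrease the entropy. The initial draw costs one more factor $1-\eta$. ∎

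Since $(1-\eta)^{\tau+1}\ge1-(\tau+1)\eta$, the upper bound of Theorem 1 follows. For $K\le5$ it is trivial.

### B. Shape of the Deficit

*Proof of Lemma 2.* We use backward induction. The function $d_r=0$ satisfies (S1)–(S3). These conditions are convex and invariant under translation of $y$, so they pass from $d_{t+1}$ to $\bar d_t$.

Let $f=\bar d_t+\gamma\mathbf 1_{L_t}$. We first check (S2) and (S3) for $f$.

If $(y,j)\notin L_t$, the left side of (S2) is at least its value for $\bar d_t$. If $(y,j)\in L_t$, then (R1) bounds it below by $-2|\beta_1|-4/20-2\gamma\ge-2$.

The expression in (S3) involves four arguments of $f$. If none is in $L_t$, it equals its value for $\bar d_t$. If one is in $L_t$, then (R2) and the symmetry of $U$ bound it by $1/4+2\gamma\le1/2$.

Next we show that $\operatorname{cav}$ preserves both conditions. Write $d_t(y,j)=\sum_iw_if(y,i)$ for a probability vector $w$ with mean $j$. Then $d_t(y_k^\pm,j)\ge\sum_iw_if(y_k^\pm,i)$. Averaging (S2) for $f$ with the weights $w_i$ gives (S2) for $d_t$.

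For (S3), use the standard formula
$$\nabla d_t(y,j)=\min_{i\le j}\ \max_{i'>j}\ \frac{f(y,i')-f(y,i)}{i'-i}.$$
To verify it, take the consecutive contact points $i_0\le j<i_1$ of $f(y,\cdot)$ with its majorant. The line through them lies above $f(y,\cdot)$. Chords starting at $i_0$ thus have at most its slope, and chords ending at $i_1$ have at least its slope.

By (S3) for $f$, every chord slope changes by at most $1/2$ when $y$ is replaced by $y+u$. The same is then true of their min–max. This proves (S3) for $d_t$, and (S1) holds by definition.

Finally, $\bar d_t+\gamma\varphi$ is concave in $j$ and at least $f$, so $f\le d_t\le\bar d_t+\gamma\varphi$. For $y\notin Q$, the function $f(y,\cdot)=\bar d_t(y,\cdot)$ is already concave, so $e_t(y,\cdot)=0$. ∎

Unrolling (1) gives
$$d_t=\sum_{s=t}^{r-1}A^{s-t}e_s,\qquad 0\le d_t,\ \bar d_t\le\gamma r\varphi.\tag{2}$$
In particular, all these functions have finite support.

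### C. Tests and Soundness

*Proof of Lemma 3.* Let $(y,j)$ be regular, and let $k$ be the tilt of its test. By (R1), up to an error of at most $1/10$,
$$W_t(y_k^\pm,j)-W_t(y,j)=-(1-\beta_1)\pm\big((1-\beta_1)k+j-\beta_2\big).$$
By the choice of $k$, the last bracket has absolute value at most $(1-\beta_1)/2$. Hence
$$-2\le W_t(y_k^\pm,j)-W_t(y,j)\le-\tfrac14.\tag{3}$$
Along any menu, the second difference of $y'\mapsto\ell_{y'}(j)$ is $-2$. By (S2), $W_t(\cdot,j)$ is therefore concave along the menu. Together with (3), this proves the first claim.

Now fix a menu $T$ and a position $y\in T$, with tilt $k$. By (S3), the function
$$j\mapsto W_t(y_k^+,j)-W_t(y,j)$$
increases by at least $1/2$ at each step. By (3), at most four regular pairs $(y,j)$ have test $T$.

There are $(12N^2+1)(8N+1)\le117N^3$ menus, each with at most $K$ favored positions in round $t$. So the number of regular pairs outside $L_t$ is at most $468KN^3\le2N^4\le n/4$. ∎

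*Proof of Lemma 4.* The claim holds with equality for $t=r$. Assume it for $t+1$. The noise has mean zero. So after any path that reaches position $y'$ just before the noise of round $t$, the weighted guarantee is at most $W_t(y',j)$.

Let $x$ be the guarantee after a path ending in $(t,y)$. It is coordinatewise at most the guarantee after each action of $\mathsf{env}$. Passing gives $x[j]\le W_t(y,j)$ for all $j$.

If $(y,j)\in L_t$, consider the action that names $T_t(y,j)$. Every mode at the resulting state, and hence every mixture of modes, gives $y$ probability at most $1/2$. Lemma 3 yields
$$x[j]\le W_t(y,j)-\tfrac18\le W_t(y,j)-\gamma .$$
Thus $j\mapsto\ell_y(j)-x[j]$ is at least $\bar d_t(y,\cdot)+\gamma\mathbf 1_{L_t}(y,\cdot)$. It is affine, so it is also at least the least concave majorant $d_t(y,\cdot)$. ∎

### D. Most Pairs Are Regular

*Proof of Lemma 5.* Below, $C$ denotes absolute constants that do not depend on $\gamma$, $N$ or $r$. Take Fourier transforms in $y$, with frequency $\theta\in[-\pi,\pi]^2$. Put
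$$\omega(\theta)=\min\{1,\ N^2\theta_1^2+\theta_2^2\},\qquad \|f\|_s^2=\sum_j\int\omega(\theta)^s\,|\hat f(\theta,j)|^2\,\frac{d\theta}{(2\pi)^2}.$$
By Parseval's identity, $\|f\|_0$ is the ordinary $\ell^2$ norm.

**Step 1: the noise damps every nonzero frequency.** The multiplier of $A$ is $\hat A(\theta)=D_N(\theta_1)D_1(\theta_2)$, where
$$D_q(\vartheta)=\frac1{2q+1}\sum_{|k|\le q}e^{ik\vartheta}=\frac{\sin((2q+1)\vartheta/2)}{(2q+1)\sin(\vartheta/2)}.$$
Let $k,k'$ be independent and uniform on $\{-q,\dots,q\}$. If $|\vartheta|\le\pi/(2q)$, then
$$1-D_q(\vartheta)^2=\mathbb E\big[1-\cos((k-k')\vartheta)\big]\ge\frac{2\vartheta^2}{\pi^2}\,\mathbb E(k-k')^2\ge\frac{q^2\vartheta^2}8.$$
Otherwise, $|D_q(\vartheta)|\le1/\big(2q\sin(\pi/(4q))\big)\le1/\sqrt2$. It follows that
$$1-\hat A^2\ge\omega/16,\qquad 1-|\hat A|\ge\omega/32.\tag{4}$$

**Step 2: differences in the position.** By Lemma 2, $\|e_t\|_0^2\le2\gamma^2n$. Fix $\theta$ and $j$. By (2), the sequence $(\hat d_t)_t$ is a convolution in time of $(\hat e_t)_t$ with $(\hat A^i)_{0\le i<r}$. By (4), the latter sequence has $\ell^1$ norm at most $\min\{r,32/\omega\}$. Young's inequality gives
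$$\sum_t|\hat d_t|^2\le\min\{r,32/\omega\}^2\sum_t|\hat e_t|^2 .$$
Multiply by $\omega^2$ or by $\omega$, integrate, and sum over $j$. Since $r\le N^2$, we obtain
$$\sum_t\|d_t\|_2^2\le C\gamma^2rn,\qquad\sum_t\|d_t\|_1^2\le CN^2\gamma^2rn.\tag{5}$$

**Step 3: mixed differences.** Fix $y\in Q$ and let $g=d_t(y,\cdot)+\bar d_t(y,\cdot)$. The function $g$ is concave, and $0\le g\le2\gamma r\varphi$ by (2). Its total change of slope is therefore
$$\nabla g(-2N)-\nabla g(2N-1)=g(-2N+1)+g(2N-1)\le4\gamma r/N .$$
The increment $e_t(y,\cdot)$ vanishes at $j=\pm2N$ and lies in $[0,\gamma]$. Summation by parts gives
$$\sum_j\big(\nabla d_t(y,j)^2-\nabla\bar d_t(y,j)^2\big)=\sum_{|j|<2N}e_t(y,j)\big(\nabla g(j-1)-\nabla g(j)\big)\le\frac{4\gamma^2r}N\le4\gamma^2N .$$
For $y\notin Q$ the left side is zero. Hence $\|\nabla d_t\|_0^2-\|\nabla\bar d_t\|_0^2\le2\gamma^2n$.

On the other hand, $\nabla\bar d_t=A\nabla d_{t+1}$, so (4) gives
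$$\|\nabla d_{t+1}\|_0^2-\|\nabla\bar d_t\|_0^2\ge\tfrac1{16}\|\nabla d_{t+1}\|_1^2 .$$
Combine these two inequalities and sum over $t$. The terms $\|\nabla d_t\|_0^2$ telescope, and $d_r=0$. Therefore
$$\sum_{t=0}^{r-1}\|\nabla d_{t+1}\|_1^2\le32\gamma^2rn.\tag{6}$$

**Step 4: from averages to regular pairs.** Fix $t$ and write $f=d_{t+1}$. For each $(y,j)$, define the affine function
$$\beta^{y,j}(u)=f(y,j)+\frac{u_1}N\big(f(y+(N,0),j)-f(y,j)\big)+u_2\big(f(y+(0,1),j)-f(y,j)\big).$$
Let $\rho_u(y,j)=f(y+u,j)-\beta^{y,j}(u)$. The map $f\mapsto\rho_u$ has multiplier
$$e^{iu\cdot\theta}-1-\frac{u_1}N(e^{iN\theta_1}-1)-u_2(e^{i\theta_2}-1).$$
For $u\in U'=\{|u_1|\le8N,\ |u_2|\le2\}$, this multiplier is bounded and its first-order terms cancel. Its modulus is thus at most $C\omega$, and $\|\rho_u\|_0^2\le C\|f\|_2^2$.

The noise has mean zero, so for $u\in U$,
$$\bar d_t(y+u,j)-\beta^{y,j}(u)=\mathbb E\,\rho_{u+\zeta}(y,j).$$
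Here $u+\zeta$ is uniform on a subset of $U'$ of size at least $|U'|/14$. By Jensen's inequality,
$$\sum_{y,j}\max_{u\in U}\big|\bar d_t(y+u,j)-\beta^{y,j}(u)\big|^2\le\frac{14}{|U'|}\sum_{u\in U'}\|\rho_u\|_0^2\le C\|d_{t+1}\|_2^2.\tag{7}$$

For $u\in U'$ we also have $|e^{iu\cdot\theta}-1|^2\le C\omega$. Taking $u=(N,0)$ and $u=(0,1)$ bounds the slopes:
$$\sum_{y,j}\Big(\big(\beta_1^{y,j}\big)^2+\big(\beta_2^{y,j}/N\big)^2\Big)\le\frac C{N^2}\|d_{t+1}\|_1^2.\tag{8}$$

Next, repeat the argument for (7) with $\nabla f(y+u,j)-\nabla f(y,j)$ in place of $\rho_u(y,j)$. It gives
$$\sum_{y,j}\max_{u\in U}\big|\nabla\bar d_t(y+u,j)-\nabla f(y,j)\big|^2\le C\|\nabla f\|_1^2 .$$
Since $0\in U$, the triangle inequality yields
$$\sum_{y,j}\max_{u\in U}\big|\nabla\bar d_t(y+u,j)-\nabla\bar d_t(y,j)\big|^2\le C\|\nabla d_{t+1}\|_1^2.\tag{9}$$

Sum (7)–(9) over $t$. By (5) and (6), the total is at most $C\gamma^2rn$.

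If $(y,j)$ is irregular, then either its term in (7) or (8) exceeds $1/400$, or the term of $(y,j-1)$ or $(y,j)$ in (9) exceeds $1/16$. Each term accounts for at most two pairs. The number of irregular pairs over all rounds is therefore at most $C\gamma^2rn$, with a larger $C$. Choose $\gamma\le1/8$ with $C\gamma^2\le1/4$. ∎

### E. The Loss in the Menu Game

*Proof of Proposition 2.* By Lemmas 3 and 5, $\sum_t|L_t|\ge rn/2$.

A sum of $t\le N^2$ noise vectors has coordinate variances at most $\frac23N^4$ and $\frac23N^2$. By Chebyshev's inequality, adding it to a point of $Q$ gives a point of $Q'$ with probability at least $1-\frac16-\frac16\ge\frac12$. The noise is symmetric, so (2) and $e_t\ge\gamma\mathbf 1_{L_t}$ imply
$$\sum_{y\in Q',\,|j|\le N}d_0(y,j)=\sum_t\ \sum_{y\in Q,\,|j|\le N}e_t(y,j)\,(A^t\mathbf 1_{Q'})(y)\ \ge\ \frac\gamma2\sum_t|L_t|\ \ge\ \frac{\gamma rn}4 .$$

Let $x$ be the guarantee at the start of the game. Average Lemma 4 over $y\in Q'$ and $|j|\le N$. The average of $x[j]$ is $(x_1+x_2)/2$, and the average of $\ell_y(j)$ is zero. Since $|Q'|(2N+1)\le9n$, we get $(x_1+x_2)/2\le-\gamma r/36$. Take $c_0=\gamma/18$. ∎

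### F. From Payoffs to Performance and Entropy

*Proof of Theorem 2.* Let $r=\min\{N^2,\lfloor(\tau-2)/4\rfloor\}$, so that $r\ge\min\{N^2,\tau/9\}$. Fix an integer $C_1\ge\max\{26,\,288/c_0\}$, and put
$$R=C_1N^2,\qquad M=(2N+1)^{\lceil8R/(c_0r)\rceil}.$$

**The game.** Play the menu game. Let $\tilde X_i$ be the payoff $X_i$ clipped to $[-R,R]$, and let $\pi_i=\frac12+\tilde X_i/(2R)$. Chance then makes two independent decisions.

- With probability $\pi_1$ the play will end in $s_\top$, and otherwise in $s_\bot$.
- With probability $\pi_2$ it first passes through a corridor of $r$ $\mathsf{ego}$-states. Each has $M$ actions, all with the same successor.

With single-action states inserted so that the players alternate, the horizon is at most $4r+2\le\tau$. Reachable positions have $|m|=O(N^3)$ and $|v|=O(N^2)$, and there are at most $N^2$ rounds. This gives property 3.

**The optimum.** Use the return policy, followed by uniform choices in the corridor. The final position is symmetric about the origin, so $\mathbb E\pi_1=\mathbb E\pi_2=1/2$ against every $\mathsf{env}$-policy. This controller has $2N+1=500K+1$ memory states and guarantees $\langle\frac12,\frac12r\log M\rangle$.

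If $\mathsf{env}$ always passes, no policy does better in either coordinate. So this point is $\langle p^*,h^*\rangle$, which gives property 1.

**The effect of clipping.** Let $Z_t$ be the sum of the first $t$ noise vectors. Under any policies, the final position is $y^\circ+Z_r-Z_t$ for some $t$, where $y^\circ$ is the initial position or the last position chosen from a menu. In both cases $|\ell_{y^\circ}(\pm2N)|\le13N^2\le R/2$.

Let $Y_1=\max_t|\ell_{Z_t}(2N)|$ and $Y_2=\max_t|\ell_{Z_t}(-2N)|$. Then $|X_i|\le R/2+2Y_i$. Each noise vector changes $\ell(\pm2N)$ by at most $3N$, so Doob's inequality gives $\mathbb EY_i^2\le36N^2r$. Using $(z-a)_+\le z^2/(4a)$ for $a>0$, we obtain
$$\mathbb E|X_i-\tilde X_i|\le\mathbb E(2Y_i-R/2)_+\le\frac{2\,\mathbb EY_i^2}R\le\frac{72r}{C_1}\le\frac{c_0r}4.\tag{10}$$

**Policies with $K$ modes.** Suppose such a policy guarantees $\langle p,h\rangle$. Its restriction to the menu game also has $K$ modes. Let $\langle x_1,x_2\rangle$ be its guarantee there.

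Against any $\mathsf{env}$-policy, the performance is $\mathbb E\pi_1$. Each menu has $2N+1$ entries, so the entropy is at most $r\log(2N+1)+\mathbb E\pi_2\cdot r\log M$. Apply (10) to an $\mathsf{env}$-policy that minimizes $\mathbb EX_1$, and to one that minimizes $\mathbb EX_2$. This gives
$$\frac p{p^*}\le1+\frac{x_1+c_0r/4}R,\qquad\frac h{h^*}\le1+\frac{x_2+c_0r/4}R+\frac{2\log(2N+1)}{\log M}.$$
By the choice of $M$, the last term is at most $c_0r/(4R)$. Adding the two bounds and using Proposition 2,
$$\frac p{p^*}+\frac h{h^*}\le2-\frac{c_0}{4C_1}\cdot\frac r{N^2}.$$
Since $N=250K$ and $r\ge\min\{N^2,\tau/9\}$, property 2 follows. ∎

*Proof of Corollary 1.* For the lower bound, omit the corridor. Let the final lottery enter the two target sets independently, with probabilities $\pi_1$ and $\pi_2$. The preceding calculation applies without the term involving $M$, and every state now has $O(K)$ actions. For the upper bound, the proof of Proposition 1 applies with the entropy terms removed. ∎
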